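# Critical damping and finite termination of the accelerated Mann algorithm for convex feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the accelerated Mann algorithm of Dong and Yuan solves a convex feasibility problem exactly, in finitely many steps. We consider finitely many closed convex subsets of $\mathbb R^N$ with a common interior point. Let the algorithm be applied to the average of the projections, with a constant step $t\in(0,1]$ and a constant momentum $\beta\in(0,1)$ such that $t<2(1-\beta)$. Put $\beta_*=(1-\sqrt{t\kappa})^2$, where $\kappa$ is a transversality constant of the sets. If $\beta>\beta_*$, the algorithm terminates for almost every pair of initial point and initial direction, and for every pair when the sets are polyhedra. If $\beta<\beta_*$ and the sets have $C^2$ boundaries in general position, it fails to terminate on a nonempty open set of initial data. For half-spaces in general position, it terminates from every start if and only if $\beta>\beta_*$. We also describe the possible rates when the momentum tends to zero, which gives a mechanism for the exceptional slow runs reported by Dong and Yuan.

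**Keywords:** convex feasibility problem; Mann algorithm; heavy ball method; finite termination; Slater condition; transversality

## 1 Introduction

Let $C_0,C_1,\dots,C_m$ be closed convex subsets of $\mathbb R^N$, and let $P_i$ be the metric projection onto $C_i$. Fix weights $w_1,\dots,w_m>0$ with sum $1$, and define

$$S:=\sum_{i=1}^m w_iP_i,\qquad T:=P_0S. \tag{1}$$

We study the following problem.

**Problem 1.1** Suppose that $C:=\bigcap_{i=0}^mC_i$ has nonempty interior. Find a point of $C=\operatorname{Fix}(T)$.

Following Sakurai and Iiduka [1], Dong and Yuan [2] added a direction of conjugate gradient type to the Mann algorithm and tested the result on Problem 1.1. Their Table 1 has a curious feature. In eight of twelve runs the accelerated algorithm stops within nine iterations, even where the Mann algorithm needs thousands. In the other four runs it is about as slow as the Mann algorithm. They left the cause of these exceptions open. Such data suggest that momentum sometimes carries an iterate into $C$. This leads to our question: *how much momentum forces the algorithm to reach $C$ in finitely many steps?*

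Finite termination under an interior point assumption has a long history. Motzkin and Schoenberg [3] obtained it for linear inequalities by reflections. Goffin [4] showed that it suffices for the relaxation parameter to exceed a bound that depends on the shape of the polyhedron; this is the closest analogue of our result that we know. For general convex sets, the usual method is to lengthen the steps, or tighten the constraints, by slowly decreasing amounts [5–8]. The Douglas–Rachford method also terminates in certain cases [9].

The algorithm of [2] has no such device. It is a form of Polyak's heavy ball method [10], whose known guarantees concern convergence and its rate [11, 12]. On a quadratic function with least curvature $\kappa$, the slowest mode of that method is critically damped at $\beta=(1-\sqrt{t\kappa})^2$, and further momentum makes the rate worse [10, 13].

We show that the same formula separates asymptotic convergence from finite termination, with a transversality constant in place of the curvature. The setting is $C_0=\mathbb R^N$ and constant parameters with $t<2(1-\beta)$ (Theorem 4.1). Above the threshold, termination holds for almost all initial data for arbitrary convex sets, and for all initial data for polyhedra. Below it, termination fails on an open set when the sets are smooth and in general position. Example 4.1 shows that "almost all" cannot be improved, even for one disc.

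Linearization does not prove the termination statements, since $T$ need not be differentiable at the limit and the violated constraints may change infinitely often. Instead, we show that suitable exponential averages of an orbit satisfy an eigenvalue relation between normal vectors (Theorem 3.1). The idea resembles the test for oscillation by positive characteristic roots [14]. The only orbits that escape this argument are those dominated by their initial momentum, and we treat them separately. In Section 5 we return to the experiment of [2].

## 2 Mathematical preliminaries

### 2.1 The algorithm and the transversality constant

**Algorithm 2.1** (See [2]) Given $\lambda>0$, $\mu\in(0,1]$, sequences $\{\alpha_n\}$ and $\{\beta_n\}$, and $x_0,d_0\in\mathbb R^N$, compute

$$d_{n+1}:=\tfrac1\lambda(Tx_n-x_n)+\beta_nd_n,\qquad x_{n+1}:=x_n+(1-\mu\alpha_n)\lambda d_{n+1}.$$

In [2] one takes $d_0=(Tx_0-x_0)/\lambda$. We call this the *standard* choice, and we also allow other choices. With $G:=I-T$, $G_n:=G(x_n)$, $v_n:=\lambda d_n$ and $t_n:=1-\mu\alpha_n$, the algorithm reads

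$$v_{n+1}=\beta_nv_n-G_n,\qquad x_{n+1}=x_n+t_nv_{n+1}. \tag{2}$$

A sequence $\{x_n\}$ generated by (2) is an *orbit*. It *terminates* if $x_n\in C$ for some $n$. The following assumption is in force throughout. It does not require the summability of $\{\beta_n\}$ imposed in [2].

**Assumption 2.1**

(A1) $C\ne\mathbb R^N$, and $C$ contains a closed ball with center $\hat x$ and radius $r>0$.

(A2) $t_n\in(0,1]$, $\beta_n\ge0$, $t_n\to t>0$ and $\beta_n\to\beta<1$.

Put $w_0:=1$, $g_0(x):=Sx-Tx$, and $g_i(x):=x-P_ix$ for $i\ge1$. Then

$$G=\sum_{i=0}^mw_ig_i .$$

The vector $g_i(x)$ is an outer normal to $C_i$ at $q_i(x)$, where $q_0(x):=Tx$ and $q_i(x):=P_ix$ for $i\ge1$. For $p\in C$ we have

$$\|g_i(x)\|\le\|x-p\|,\qquad \|q_i(x)-p\|\le\|x-p\|. \tag{3}$$

For $p\in\partial C$, let $\mathcal N_i(p)$ be the normal cone of $C_i$ at $p$. Define $\kappa(p)$ as the largest number in $[0,1]$ such that

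$$\Big\|\sum_{i=0}^mw_iy_i\Big\|^2\ge\kappa(p)\sum_{i=1}^mw_i\|y_i\|^2\quad\text{for all }y_i\in\mathcal N_i(p), \tag{4}$$

and put $\kappa:=\inf_{p\in\partial C}\kappa(p)$. For equal weights and $C_0=\mathbb R^N$, the number $\kappa(p)$ equals $1/(mk^2)$, where $k$ is the condition modulus of Lewis, Luke and Malick [15].

Every $y_i\in\mathcal N_i(p)$ satisfies $\langle y_i,p-\hat x\rangle\ge r\|y_i\|$. It follows that

$$\kappa(p)\ge \frac{r^2\min_iw_i}{\|p-\hat x\|^2}.$$

Hence $\kappa>0$ if $C$ is bounded. If all the sets are polyhedra, then $\kappa(p)$ takes finitely many values, so $\kappa$ is positive and attained.

### 2.2 Some lemmas

**Lemma 2.1**

(i) *$G(x)=0$ if and only if $x\in C$. Moreover, for all $x$,*

$$\langle G(x),x-\hat x\rangle\ge\max\big\{\tfrac34\|G(x)\|^2,\ r\|G(x)\|\big\}.$$

(ii) *For $p\in\partial C$, put $\varphi(y):=\langle y,p-\hat x\rangle/\|p-\hat x\|$ and $\gamma_0:=r/(2\|p-\hat x\|)$. If $\|x-p\|\le r/2$, then*

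$$\|G(x)\|\ge\varphi(G(x))\ge\gamma_0\sum_{i=0}^mw_i\|g_i(x)\|\ge\gamma_0\|G(x)\|. \tag{5}$$

*Proof* (i) For $q\in C$, firm nonexpansiveness of the projections gives

$$\|Tx-q\|^2\le\|x-q\|^2-\sum_{i=0}^mw_i\|g_i(x)\|^2\le\|x-q\|^2-\tfrac12\|G(x)\|^2.$$

If $G(x)=0$, every $g_i(x)$ therefore vanishes, and $x\in C$. The converse is clear. Expanding the left side gives $\langle G(x),x-q\rangle\ge\frac34\|G(x)\|^2$. Apply this with $q=\hat x$ and, when $G(x)\neq0$, with $q=\hat x+rG(x)/\|G(x)\|$.

(ii) By (A1), $\langle g_i(x),q_i(x)-\hat x\rangle\ge r\|g_i(x)\|$. By (3), this implies $\langle g_i(x),p-\hat x\rangle\ge\frac r2\|g_i(x)\|$. Multiply by $w_i$ and sum. □

If $C_0=\mathbb R^N$, then $G$ is the $1$-Lipschitz gradient of $f:=\frac12\sum_{i=1}^mw_i\operatorname{dist}(\cdot,C_i)^2$. For constant parameters, put $x_{-1}:=x_0-tv_0$. Then (2) becomes

$$x_{n+1}=(1+\beta)x_n-\beta x_{n-1}-tG(x_n). \tag{6}$$

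The next lemma is the usual energy estimate for the heavy ball method (see [11]).

**Lemma 2.2** *Let $C_0=\mathbb R^N$. Whenever (6) holds at the index $n$, the energy $E_n:=f(x_n)+\frac{\beta}{2t}\|x_n-x_{n-1}\|^2$ satisfies*

$$E_{n+1}\le E_n-\Big(\frac{1-\beta}t-\frac12\Big)\|x_{n+1}-x_n\|^2 .$$

*Proof* Put $\delta_n:=x_n-x_{n-1}$. In the inequality $f(x_{n+1})\le f(x_n)+\langle G_n,\delta_{n+1}\rangle+\frac12\|\delta_{n+1}\|^2$, substitute $tG_n=\beta\delta_n-\delta_{n+1}$. Then use $2\langle\delta_n,\delta_{n+1}\rangle\le\|\delta_n\|^2+\|\delta_{n+1}\|^2$. □

**Lemma 2.3** *Every orbit converges to a point of $C$ in each of the following cases:*

(a) *$\beta_n\to0$;*

(b) *$C_0=\mathbb R^N$, the parameters are constant, and $t<2(1-\beta)$.*

*Proof* We use an auxiliary sequence of the kind used in [12]. Put $s_n:=t_n+\sum_{j>n}t_j\beta_{n+1}\cdots\beta_j$. By (A2), $\{s_n\}$ is bounded, and $s_n=t_n+\beta_{n+1}s_{n+1}$. The points $z_n:=x_n+\beta_ns_nv_n$ satisfy $z_{n+1}=z_n-s_nG_n$. Hence

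$$\|z_{n+1}-\hat x\|^2=\|z_n-\hat x\|^2-2s_n\langle G_n,x_n-\hat x\rangle-2\beta_ns_n^2\langle G_n,v_n\rangle+s_n^2\|G_n\|^2. \tag{7}$$

We first show that $v_n\to0$. In case (b), this follows from Lemma 2.2. In case (a), we have $s_n\to t$. Put $V_n:=\|z_n-\hat x\|^2+\frac t8\|v_n\|^2$. Combining (7), Lemma 2.1(i) and $\|v_{n+1}\|^2\le2\beta_n^2\|v_n\|^2+2\|G_n\|^2$, we get

$$V_{n+1}-V_n\le\big(t^2-\tfrac54t+o(1)\big)\|G_n\|^2-\big(\tfrac t8+o(1)\big)\|v_n\|^2.$$

Since $t\le1$, it follows that $\sum\|v_n\|^2<\infty$.

Now $G_n=\beta_nv_n-v_{n+1}\to0$. By Lemma 2.1(i), the right side of (7) is at most $\|z_n-\hat x\|^2-rs_n\|G_n\|$ for large $n$. Thus $\sum s_n\|G_n\|<\infty$, and $\{z_n\}$ converges. The sequence $\{x_n\}$ has the same limit, and $G$ vanishes there. □

**Lemma 2.4** *Let $c_n>0$ and $\limsup c_n^{1/n}=1$. For every $\varepsilon>0$ there are arbitrarily large integers $a<b$ such that $c_{a-1}+c_b\le\varepsilon\sum_{n=a}^bc_n$.*

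*Proof* Suppose that $\sum c_n=\infty$. Fix $a$ and put $A_b:=\sum_{n=a}^bc_n$. If $\liminf_b c_b/A_b>0$, then $A_b$, and hence $c_b$, grows geometrically. This is impossible, and since $A_b\to\infty$, a suitable $b$ exists.

Suppose that $\sum c_n<\infty$, and put $B_a:=\sum_{n\ge a}c_n$. If $\liminf_a c_{a-1}/B_a>0$, then $B_a$, and hence $c_a$, decays geometrically. This is again impossible. Choose a large $a$ with $c_{a-1}<\varepsilon B_a$, and then a large $b$. □

## 3 Orbits that do not terminate

In this section $C_0$ is arbitrary. We consider an orbit that does not terminate and converges to a point $p\in C$. Then $p\in\partial C$, and $G_n\ne0$ for all $n$. We take $\varphi$ and $\gamma_0$ from Lemma 2.1 and put

$$e_n:=x_n-p,\qquad\varphi_n:=\varphi(e_n),\qquad\rho:=\limsup_{n\to\infty}\|e_n\|^{1/n}.$$

We say that the orbit *glides* if there is $k$ such that $\beta_n>0$ for all $n\ge k$ and

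$$\sum_{n\ge k}\frac{\|G_n\|}{\beta_k\cdots\beta_n}<\infty .$$

In that case (2) and (A2) give

$$\|v_{n+1}\|+\|e_n\|=O(\beta_k\cdots\beta_n),\qquad\text{and so }\rho\le\beta. \tag{8}$$

The next lemma shows that all other orbits forget their initial momentum.

**Lemma 3.1** *If the orbit does not glide, there is $\gamma>0$ such that, for all large $n$,*

$$\varphi(-v_n)\ge\gamma\|v_n\|,\qquad\varphi_n\ge\gamma\|e_n\|,\qquad\varphi(G_n)\ge\gamma\|e_n\|. \tag{9}$$

*Proof* Let $K$ be the closure of $\mathcal N_0(p)+\dots+\mathcal N_m(p)$. The function $D:=\operatorname{dist}(\cdot,K)$ is sublinear. Since $q_i(x_n)\to p$, every cluster point of the normalized nonzero vectors $g_i(x_n)$ lies in $\mathcal N_i(p)$. Together with (5), this gives $D(G_n)=o(\|G_n\|)$.

Define $m_0:=\|v_0\|$ and $m_{n+1}:=\beta_nm_n+\|G_n\|$, so that $\|v_n\|\le m_n$. For fixed $k$ and $n>k$, put $\pi_n:=\beta_k\cdots\beta_{n-1}$. Then

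$$-v_n=-\pi_nv_k+\sum_{j=k}^{n-1}\beta_{j+1}\cdots\beta_{n-1}G_j,\qquad m_n=\pi_nm_k+\sum_{j=k}^{n-1}\beta_{j+1}\cdots\beta_{n-1}\|G_j\|.$$

We claim that $\pi_n/m_n\to0$. This is clear if $\beta_j=0$ for some $j\ge k$. Otherwise $m_n/\pi_n\to\infty$, because the orbit does not glide.

Given $\varepsilon>0$, choose $k$ so that $\varphi(G_j)\ge\gamma_0\|G_j\|$ and $D(G_j)\le\varepsilon\|G_j\|$ for $j\ge k$. Then

$$\varphi(-v_n)\ge\gamma_0m_n-(1+\gamma_0)\pi_nm_k,\qquad D(-v_n)\le\varepsilon m_n+\pi_nm_k.$$

Hence $\varphi(-v_n)\ge\frac{\gamma_0}2m_n$ for large $n$, and $D(-v_n)=o(m_n)$.

Next, $e_n=\sum_{j\ge n}t_j(-v_{j+1})$. With $M_n:=\sum_{j\ge n}t_jm_{j+1}$, we obtain for large $n$

$$\tfrac{\gamma_0}2M_n\le\varphi_n\le\|e_n\|\le M_n,\qquad D(e_n)=o(M_n).$$

This proves the first two inequalities in (9). It also shows that every cluster point of $e_n/\|e_n\|$ lies in $K$.

Suppose that the third inequality fails for every $\gamma>0$. By (5), there is a subsequence along which $g_i(x_n)=o(\|e_n\|)$ for all $i$ and $e_n/\|e_n\|\to h\in K$. Then $(q_i(x_n)-p)/\|e_n\|\to h$ for every $i$. Since $q_i(x_n)\in C_i$, we get $\langle y,h\rangle\le0$ for all $y\in\mathcal N_i(p)$, and hence for all $y\in K$. Taking $y=h$ contradicts $\|h\|=1$. □

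Let $W(p)$ be the sum of the weights $w_i$, $i\ge1$, for which $p\in\partial C_i$.

**Theorem 3.1** *Suppose that an orbit converges to $p\in C$ and neither terminates nor glides. Then either $\rho=\beta=0$, or $\beta<\rho<1$ and*

$$t\kappa(p)\le(1-\rho)\Big(1-\frac\beta\rho\Big)\le\big(1-\sqrt\beta\big)^2. \tag{10}$$

*If $\beta=0$, $\rho>0$ and $p\in\operatorname{int}C_0$, then also $\rho\ge1-tW(p)$.*

*Proof* We discard finitely many indices so that (9) holds. Since $\varphi_{n-1}-\varphi_n=t_{n-1}\varphi(-v_n)$, the sequence $\{\varphi_n\}$ is positive and nonincreasing, and there is $M$ with

$$\|e_n\|+\|v_n\|\le M\varphi_{n-1}. \tag{11}$$

Also, $\varphi(-v_{n+1})=\beta_n\varphi(-v_n)+\varphi(G_n)>\beta_n\varphi(-v_n)$ and $\varphi_n\ge t_n\varphi(-v_{n+1})$. Therefore $\beta\le\rho\le1$. From now on we assume that $\rho>0$.

*Step 1: exponential averages.* Apply Lemma 2.4 to $c_n=\rho^{-n}\varphi_n$. We obtain a sequence of windows $[a,b]$ with $a\to\infty$ such that the weights $\omega_n:=\rho^{-n}/\sum_{j=a}^b\rho^{-j}\varphi_j$ satisfy

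$$\sum_{n=a}^b\omega_n\varphi_n=1,\qquad\omega_{a-1}\varphi_{a-1}+\omega_b\varphi_b\to0.$$

Write $\mathcal A[u_n]:=\sum_{n=a}^b\omega_nu_n$. All limits below are taken along these windows. If $\|u_n\|\le M\varphi_{n-1}$, then $\mathcal A[\|u_n\|]$ is bounded and

$$\mathcal A[u_{n+1}]-\rho\mathcal A[u_n]=\omega_bu_{b+1}-\omega_{a-1}u_a\to0. \tag{12}$$

By (3) and (11), we may pass to a subsequence along which

$$\mathcal A[e_n]\to\xi,\qquad\mathcal A[v_n]\to V,\qquad\mathcal A[g_i(x_n)]\to y_i\quad(0\le i\le m).$$

Then $\varphi(\xi)=1$ and $\mathcal A[G_n]\to Y:=\sum_{i=0}^mw_iy_i$. Averaging (2) and using (12), we get $\rho V=\beta V-Y$ and $(\rho-1)\xi=t\rho V$. Thus

$$Y=c\,\xi,\qquad c:=\frac1t(1-\rho)\Big(1-\frac\beta\rho\Big). \tag{13}$$

By (9), $c=\varphi(Y)\ge\gamma>0$. In particular, $\beta<\rho<1$.

*Step 2: the averages are normal vectors.* For $z\in C_i$, normality and (3) give

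$$\langle g_i(x_n),z-p\rangle\le\langle g_i(x_n),q_i(x_n)-p\rangle\le\|e_n\|^2.$$

Since $\mathcal A[\|e_n\|^2]\le\gamma^{-1}\sup_{n\ge a}\|e_n\|\to0$, we conclude that $y_i\in\mathcal N_i(p)$. Consequently, $\langle y_i,q_i(x_n)-p\rangle\le0$ for all $n$. Here $q_i(x_n)-p=e_n-g_i(x_n)$ for $i\ge1$, and $q_0(x_n)-p=e_n-G_n$. Averaging yields

$$\langle y_i,\xi\rangle\le\|y_i\|^2\quad(i\ge1),\qquad(1-c)\langle y_0,\xi\rangle\le0. \tag{14}$$

*Step 3: comparison with $\kappa(p)$.* If $c\ge1$, then $c\ge\kappa(p)$. If $c<1$, then (13) and (14) give

$$c\|\xi\|^2=\langle Y,\xi\rangle\le\sum_{i=1}^mw_i\|y_i\|^2.$$

By (4), $\kappa(p)\,c\|\xi\|^2\le\|Y\|^2=c^2\|\xi\|^2$. So again $c\ge\kappa(p)$. This is the first inequality in (10), and the second follows from $\rho+\beta/\rho\ge2\sqrt\beta$.

*Step 4: the lower bound.* Let $\beta=0$ and $p\in\operatorname{int}C_0$. For large $n$ we have $g_i(x_n)=0$ whenever $p\in\operatorname{int}C_i$, so $\|G_n\|\le W(p)\|e_n\|$. Hence

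$$\|e_{n+1}\|\ge(1-t_nW(p))\|e_n\|-\beta_n\|v_n\|.$$

Average this inequality and apply (12) to $u_n=\|e_n\|$. Since $\mathcal A[\|e_n\|]\ge1$ and $\mathcal A[\beta_n\|v_n\|]\to0$, we obtain $\rho\ge1-tW(p)$. □

## 4 The termination threshold

In this section we make the following assumption.

**Assumption 4.1** $C_0=\mathbb R^N$, $t_n\equiv t\in(0,1]$, $\beta_n\equiv\beta\in(0,1)$, and $t<2(1-\beta)$.

By Lemma 2.3, every orbit converges to a point of $C$. We put

$$\beta_*:=\big(1-\sqrt{t\kappa}\big)^2,$$

so that $\beta>\beta_*$ if and only if $t\kappa>(1-\sqrt\beta)^2$.

We say that the sets are *smooth and in general position* if their boundaries are of class $C^2$ and, at every $p\in\partial C$, the unit normals of the sets $C_i$ with $p\in\partial C_i$ are linearly independent.

We need three lemmas. The first two dispose of the gliding orbits.

**Lemma 4.1** *The pairs $(x_0,d_0)$ whose orbits glide without terminating form a Lebesgue null set in $\mathbb R^{2N}$.*

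*Proof* One step of (2) is the map $(x,v)\mapsto(x,\beta v-G(x))$ followed by $(x,v)\mapsto(x+tv,v)$. It is a homeomorphism $\Phi$, and by Fubini's theorem it multiplies Lebesgue measure by $\beta^N$.

By (8), each pair $(x_0,v_0)$ under consideration belongs, for some integer $M$, to the closed set

$$F_M:=\big\{(x_0,v_0):\ \|x_n\|\le M,\ \operatorname{dist}(x_n,\partial C)\le M\beta^n,\ \|v_n\|\le M\beta^n\ \text{for all }n\big\}.$$

Since $\partial C$ is a closed null set, the measure of $\{x:\|x\|\le M,\ \operatorname{dist}(x,\partial C)\le M\beta^n\}$ tends to zero. Thus $\beta^{nN}|F_M|=|\Phi^n(F_M)|=o(\beta^{nN})$, and $|F_M|=0$. □

**Lemma 4.2** *If $C_1,\dots,C_m$ are polyhedra, no orbit glides without terminating.*

*Proof* Suppose that such an orbit converges to $p$. Near $p$, each $C_i$ coincides with $p+K_i$ for a closed convex cone $K_i$. Let $\tilde f$ and $\tilde G$ be the functions $f$ and $G$ built from these cones. They are positively homogeneous of degrees $2$ and $1$. There is $k$ such that $f(x_j)=\tilde f(e_j)$ and $G_j=\tilde G(e_j)$ for all $j\ge k$.

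We reverse time. Fix $n>k$ and put $u_j:=\beta^je_{n-j}$ for $-1\le j\le n-k$. By (6) and homogeneity,

$$u_{j+1}=(1+\beta)u_j-\beta u_{j-1}-t\tilde G(u_j),\qquad0\le j<n-k.$$

Lemma 2.2, applied to the cones, shows that the energy of $\{u_j\}$ does not increase. Comparing the indices $n-k$ and $0$ gives

$$\beta^{2(n-k)}f(x_k)\le f(x_n)+\frac1{2t\beta}\|e_{n+1}-\beta e_n\|^2. \tag{15}$$

Since the orbit glides, $\sum\beta^{-j}\|G_j\|<\infty$. By (5), $f(x_n)=O(\|G_n\|^2)=o(\beta^{2n})$. Summing (6) over the indices greater than $n$ gives

$$e_{n+1}-\beta e_n=t\sum_{j>n}G_j=o(\beta^n).$$

Divide (15) by $\beta^{2n}$ and let $n\to\infty$. We obtain $f(x_k)=0$, that is, $x_k\in C$. This is a contradiction. □

**Lemma 4.3** *Let the sets be smooth and in general position.*

(i) *If $\beta<\beta_*$, there is an open set of pairs $(x_0,d_0)$ whose orbits do not terminate. It contains a pair with the standard choice of $d_0$.*

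(ii) *If the sets are half-spaces and $\beta=\beta_*$, some orbit with the standard choice of $d_0$ does not terminate.*

*Proof* *Step 1: choice of a boundary point.* In case (i), choose $p\in\partial C$ with $t\kappa(p)<(1-\sqrt\beta)^2$. In case (ii), choose $p$ with $\kappa(p)=\kappa$. For each $i$ with $p\in\partial C_i$, let $h_i$ be the signed distance to $\partial C_i$, positive outside $C_i$. It is of class $C^2$ near $p$ [16, Section 14.6].

By (4), $\kappa(p)$ is the minimum, over nonnegative unit vectors, of the quadratic form with matrix

$$\big(\sqrt{w_iw_j}\,\langle\nabla h_i(p),\nabla h_j(p)\rangle\big)_{i,j}.$$

Take a minimizer whose support $I$ is as small as possible. It is a local minimizer of the Rayleigh quotient of the principal submatrix indexed by $I$. Hence it is an eigenvector for the least eigenvalue of that submatrix. This eigenvalue is simple, since otherwise adding a multiple of an orthogonal eigenvector would give a minimizer with smaller support.

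By linear independence, there are points arbitrarily close to $p$ that lie on $\partial C_i$ for $i\in I$ and in the interior of all the other sets. Replace $p$ by a sufficiently close point of this kind, and put

$$H:=(\sqrt{w_i}\,h_i)_{i\in I},\qquad J:=DH,\qquad\Gamma:=J(p)J(p)^{\mathsf T}.$$

Then $\Gamma$ has a simple least eigenvalue $\nu>0$, with a unit eigenvector $y$ whose entries are positive. We have $t\nu<(1-\sqrt\beta)^2$ in case (i), and $\nu=\kappa$ in case (ii). Also, $\|J\|^2\le\sum_{i\in I}w_i\le1$. If $x$ is near $p$ and all entries of $H(x)$ are positive, then

$$x\notin C,\qquad G(x)=J(x)^{\mathsf T}H(x). \tag{16}$$

*Step 2: a scalar orbit.* The polynomial $z^2-(1+\beta-t\nu)z+\beta$ has real roots $0<\sigma'\le\sqrt\beta\le\sigma<1$. Define

$$u_{-1}:=1+t\nu,\qquad u_0:=1,\qquad u_{n+1}:=(1+\beta-t\nu)u_n-\beta u_{n-1}.$$

Since $\sigma'\le1-\sqrt{t\nu}<1/(1+t\nu)$, we have

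$$u_n-\sigma'u_{n-1}=\sigma^n\big(1-\sigma'(1+t\nu)\big)>0\qquad(n\ge0).$$

Hence $u_n>0$ for all $n$, and $u_n\to0$. In case (i), $\sigma'<\sigma$ and $u_n/u_{n-1}\to\sigma$.

Put $\zeta:=J(p)^{\mathsf T}y/\nu$, so that $J(p)\zeta=y$. Start from $x_0=p+\tau\zeta$ with the standard choice of $d_0$, that is, with $x_{-1}=x_0+tG(x_0)$. By (16) and induction, for each fixed $n$,

$$x_n=p+\tau u_n\zeta+o(\tau),\qquad H(x_n)=\tau u_ny+o(\tau)\qquad(\tau\downarrow0). \tag{17}$$

For half-spaces $H$ is affine, so for small $\tau$ these formulas hold for all $n$ without remainders. This proves (ii). From now on we are in case (i).

*Step 3: an invariant open set.* Define the linear map

$$A(\eta,\eta^-):=\big((1+\beta)\eta-\beta\eta^--t\Gamma\eta,\ \eta\big).$$

Its eigenvalues are the roots of $z^2-(1+\beta-t\nu')z+\beta$, where $\nu'$ runs over the eigenvalues of $\Gamma$. If $\nu<\nu'\le1$, these roots are either nonreal with modulus $\sqrt\beta$, or positive and less than $\sigma$. Thus $\sigma$ is a simple and strictly dominant eigenvalue of $A$, with eigenvector $Z:=(\sigma y,y)$. Choose $\sigma_1\in(\beta,\sigma)$ and a norm $|\cdot|$ on the invariant complement of $Z$ in which $A$ has norm at most $\sigma_1$.

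For a pair $(x,x^-)$ near $(p,p)$, write $(H(x),H(x^-))=aZ+U$, with $U$ in that complement. Choose $\theta>0$ and $M_0$ so that $|U|<\theta a$ implies that $H(x)$ has positive entries and $\|H(x)\|\le M_0a$. Fix $L\ge\max\{M_0/(\sigma_1-\beta),\|\zeta\|\}$, and put $L':=2L/(1-\sigma)$. For small $\varepsilon>0$, let $\Omega$ be the open set of pairs satisfying

$$a>0,\qquad|U|<\theta a,\qquad\|x-x^-\|<La,\qquad\|x-p\|+L'a<\varepsilon.$$

Let $(x,x^-)\in\Omega$, and let $x^+$ be the next iterate. By (6) and (16),

$$\|x^+-x\|\le(\beta L+M_0)a\le\sigma_1La.$$

Taylor's formula at $x$ gives

$$H(x^+)-(1+\beta)H(x)+\beta H(x^-)=-tJ(x)J(x)^{\mathsf T}H(x)+O(a^2)=-t\Gamma H(x)+O(\varepsilon a),$$

with constants independent of $\varepsilon$. Therefore the coordinates $a^+,U^+$ of $(x^+,x)$ satisfy

$$a^+=(\sigma+O(\varepsilon))a,\qquad|U^+|\le(\sigma_1\theta+O(\varepsilon))a.$$

Fix $\varepsilon$ so small that $\sigma_1a<a^+<\frac{1+\sigma}2a$ and $|U^+|<\theta a^+$. Then $\|x^+-x\|<La^+$, and

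$$\|x^+-p\|+L'a^+\le\|x-p\|+La+\tfrac{1+\sigma}2L'a=\|x-p\|+L'a<\varepsilon.$$

So $\Omega$ is forward invariant. By (16), an orbit stays outside $C$ once it has entered $\Omega$.

*Step 4: entering $\Omega$.* Consider (17), letting first $\tau\downarrow0$ and then $n\to\infty$. For the pair $(x_n,x_{n-1})$ we get

$$\frac a{\tau u_{n-1}}\to1,\qquad\frac{|U|}a\to0,\qquad\frac{\|x_n-x_{n-1}\|}a\to(1-\sigma)\|\zeta\|<L.$$

Hence, for some $n$ and some small $\tau$, we have $(x_n,x_{n-1})\in\Omega$ and $x_0,\dots,x_n\notin C$. These are open conditions on $(x_0,d_0)$, which proves (i). □

We now state the main result.

**Theorem 4.1** *Suppose that Assumptions 2.1 and 4.1 hold, and let $\beta_*=(1-\sqrt{t\kappa})^2$.*

(i) *If $\beta>\beta_*$, Algorithm 2.1 terminates for almost every $(x_0,d_0)\in\mathbb R^{2N}$.*

(ii) *If $\beta>\beta_*$ and the sets are polyhedra, it terminates for every $(x_0,d_0)$.*

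(iii) *If $\beta<\beta_*$ and the sets are smooth and in general position, it fails to terminate on a nonempty open set of pairs $(x_0,d_0)$. With the standard choice of $d_0$, it fails on a nonempty open set of points $x_0$.*

(iv) *For half-spaces in general position, the algorithm with the standard choice of $d_0$ terminates for every $x_0$ if and only if $\beta>\beta_*$.*

*Proof* Let $\beta>\beta_*$. An orbit that does not terminate converges to some $p\in\partial C$, and $t\kappa(p)\ge t\kappa>(1-\sqrt\beta)^2$. Since $\beta>0$, Theorem 3.1 shows that the orbit glides. Thus (i) follows from Lemma 4.1, and (ii) from Lemma 4.2.

Part (iii) follows from Lemma 4.3(i), because the standard $d_0$ depends continuously on $x_0$. Part (iv) follows from (ii) and Lemma 4.3. □

**Remark 4.1** Whenever $\kappa>0$, the threshold can be crossed within Assumption 4.1. Take $\mu=1$ and $\alpha_n=\beta_n\equiv\beta$, so that $t=1-\beta$. The condition $\beta>\beta_*$ then becomes

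$$\beta>\Big(\frac{1-\kappa}{1+\kappa}\Big)^2 .$$

For instance, two equally weighted half-planes that form a wedge of angle $\vartheta\le\pi/2$ have $\kappa=\sin^2(\vartheta/2)$.

**Remark 4.2** The proof of Lemma 4.1 uses neither $C_0=\mathbb R^N$ nor $t<2(1-\beta)$. Without these two conditions it therefore remains true that, for constant $\beta>\beta_*$, the pairs $(x_0,d_0)$ whose orbits converge without terminating form a null set.

General position cannot be omitted from (iii). Listing one half-space twice, with equal weights, leaves $T$ unchanged but lowers $\kappa$ from $1$ to $1/2$.

The following example shows that (ii) does not extend to curved sets.

**Example 4.1** Let $m=1$, let $C_1$ be the unit disc in $\mathbb R^2$, and let $\beta>\beta_*=(1-\sqrt t)^2$. Outside the disc, (6) is the iteration of

$$F(x,x^-):=\big((1+\beta)x-\beta x^--t(x-x/\|x\|),\ x\big).$$

This map is analytic near its fixed point $(p,p)$, where $p=(1,0)$. The eigenvalues of its derivative there are $1$, $\beta$ and two nonreal numbers.

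We use a theorem of Poincaré (see [17]). Suppose that the derivative of an analytic map $F$ at a fixed point is invertible and has an eigenvalue $\beta\in(0,1)$, and that no power $\beta^k$ with $k\ge2$ is an eigenvalue. Then there is an analytic curve $\Psi$ through the fixed point, with $\Psi'(0)$ a prescribed eigenvector for $\beta$, such that $F(\Psi(\tau))=\Psi(\beta\tau)$.

Here $\Psi(\tau)=(X(\tau),X(\tau/\beta))$, where

$$X(\tau)=\big(1+b\tau^2+O(\tau^3),\ \tau+O(\tau^2)\big),\qquad\|X(\tau)\|=1+(b+\tfrac12)\tau^2+O(\tau^3).$$

Comparing the coefficients of $\tau^2$ in the first coordinate gives $b\Delta=-t(b+\frac12)$, where $\Delta:=(1-\beta)(1-\beta^2)/\beta>0$. Hence $b+\frac12=\Delta/(2\Delta+2t)>0$. For small $\tau>0$, the sequence $x_n=X(\beta^n\tau)$ is therefore an orbit that never meets the disc.

## 5 Vanishing momentum and the numerical example of Dong and Yuan

The experiment in [2] uses the mapping (1) with $w_i=1/m$. The sets are unit balls that contain the origin in their interiors, and the parameters are

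$$t_n=1-\frac{0.05}{n+1},\qquad\beta_n=\frac1{n+1}. \tag{18}$$

Since $\sum\beta_n=\infty$, the convergence theorem of [2] does not cover this choice. The next result does, and it allows an arbitrary $C_0$.

**Theorem 5.1** *Suppose that Assumption 2.1 holds with $\beta_n\to0$. Then every orbit converges to a point $p\in C$. If the orbit does not terminate and $p\in\operatorname{int}C_0$, then either $\rho=0$ or*

$$1-tW(p)\le\rho\le1-t\kappa(p).$$

*In particular, if $p$ lies on the boundary of exactly one set $C_j$, with $j\ge1$, then $\rho\in\{0,\,1-tw_j\}$.*

*Proof* Convergence follows from Lemma 2.3. A gliding orbit has $\rho=0$ by (8). For the other orbits, apply Theorem 3.1 with $\beta=0$. In the last case, $\kappa(p)=W(p)=w_j$. □

These bounds do not involve $\{\beta_n\}$, and they apply equally to the Mann algorithm. At a limit with one active set $C_j$, $j\ge1$, vanishing momentum thus gives finite termination, superlinear convergence, or exactly the linear rate of the Mann algorithm. The last alternative occurs on an open set of starting points.

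**Proposition 5.1** *Let $m\ge5$ and $w_i=1/m$, and use (18) with the standard choice of $d_0$. Suppose that $p$ lies on $\partial C_j$ for one $j\ge1$ and in the interior of all the other sets. Then, for every $x_0\notin C$ sufficiently close to $p$, the orbit does not terminate and $\|G_{n+1}\|/\|G_n\|\to1-1/m$.*

*Proof* Write $x_0=q+u_0\zeta$ with $q=P_jx_0$, $u_0>0$ and $\|\zeta\|=1$. If $x_0$ is close to $p$, the segment $[q,x_0]$ lies in all the other sets. Then $G(q+u\zeta)=(u/m)\zeta$ for $0\le u\le u_0$.

As long as the orbit stays on this segment, write $x_n=q+u_n\zeta$ and $v_{n+1}=-b_nu_n\zeta$. By (2),

$$u_{n+1}=(1-t_nb_n)u_n,\qquad b_0=\frac2m,\qquad b_n=\frac1m+\frac{b_{n-1}}{(n+1)(1-t_{n-1}b_{n-1})}.$$

Since $m\ge5$ and $t_n\le1$, we find $b_0\le0.4$, $b_1\le0.54$ and $b_2\le0.6$. By induction, $b_n\le0.2+1.5/(n+1)\le0.6$ for $n\ge3$. Hence $0<u_{n+1}<u_n$ for all $n$, and $b_n\to1/m$. □

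An orbit with this rate that starts at distance $1$ from $C$ needs about $\ln(10^6/m)/|\ln(1-1/m)|$ steps to pass the stopping test $\|G_n\|<10^{-6}$ used in [2]. Table 1 compares this estimate with the published counts. The random data of [2] are not given there, so the comparison is only a check of consistency.

**Table 1** Iteration counts from [2, Table 1] and the estimate for one active set

| $m$ | Short accelerated runs | Exceptional accelerated runs | Mann algorithm | Estimate |
|---|---|---|---|---|
| 5 | 2, 5, 9 | 62 | 64–74 | 55 |
| 50 | 4, 7 | 425, 448 | 429–515 | 490 |
| 1,000 | 4, 7, 9 | 6,814 | 6,913–8,692 | 6,904 |

## 6 Concluding remarks

Under Assumptions 2.1 and 4.1, and for smooth sets in general position, critical damping is the boundary between almost sure finite termination and robust failure to terminate. For half-spaces in general position, the criterion is necessary and sufficient for termination from every start. Vanishing momentum cannot remove the slow orbits of Proposition 5.1 for the parameters used in [2], and their rate agrees with the exceptional runs reported there.

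Three questions remain open. For curved sets, Theorem 4.1(i) concerns almost every pair $(x_0,d_0)$, and we have not proved termination for almost every $x_0$ with the standard choice of $d_0$. We have not determined the exact threshold for sets that are nonsmooth or not in general position. Finally, our proof gives no bound on the number of steps before termination.
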